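# A Short Analysis of Shallow Vision Transformers: Counterexamples, Generalization, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li, Wang, Liu and Chen (2023) asserts that stochastic gradient descent (SGD) trains a shallow Vision Transformer to zero population hinge loss from about $\alpha_*^{-2}$ samples, where $\alpha_*$ is the average fraction of label-relevant tokens. We show that the theorem is false as stated, so it has no proof at full strength. We give three elementary counterexamples, one of which holds for every step size, width, and number of iterations. We then prove a corrected theorem with the same network, algorithm, and conclusion. Its main new requirements are class-symmetric data, a vote margin in every sample, a large step size and batch, and a small initialization. It recovers the rate $\alpha_*^{-2}$ when the vote margin and the largest pattern frequency are both of order $\alpha_*$. The proof consists of two short lemmas and has no induction over iterations. For small step sizes, we prove zero classification error at the originally claimed number of iterations, under further conditions.

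## 1 Introduction

Training a Vision Transformer (ViT) (Dosovitskiy et al., 2021) couples the query, key, value, and perceptron weights through a softmax and a ReLU. Li et al. (2023) studied this process for one self-attention layer followed by a two-layer perceptron, on data labeled by a majority vote between two patterns. Their Theorem 1 concludes that the population hinge loss becomes exactly zero. Their argument follows all four weight matrices through a long induction. This raises the question:

*When does this conclusion hold, and how little of the training dynamics is needed to prove it?*

**Contributions**: This paper does not prove the original statement. It refutes that statement and proves a corrected one.

**First, the original theorem fails for three separate reasons** (Theorem 1). The background can predict the label on the whole training set, individual votes can be close, and the prescribed number of small steps barely moves the weights.

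**Second, the original conclusion has a short proof under corrected hypotheses** (Theorem 2). All four matrices are updated with the same step size, and the assumption on the pretrained model is unchanged. Remark 3 lists every change in the hypotheses.

**Third, a guarantee survives for small steps** (Proposition 1). It concerns the classification error and allows batch size one.

### 1.1 Background and Related Work

**Training attention models on structured data.** Jelassi et al. (2022) analyze positional attention, and Oymak et al. (2023) analyze the first gradient steps of prompt-attention. Deora et al. (2024) treat multi-head attention with a linear decoder and logistic loss. Shandirasegaran et al. (2026) study the majority-vote model for a state space architecture. These works concern other networks. We know of no earlier refutation, and no second proof, of the theorem considered here.

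**Learning in one gradient step.** Extracting the signal from the first step is an established technique (Daniely and Malach, 2020; Ba et al., 2022). The closest precedent is the first phase of Deora et al. (2024), where one step from zero aligns a linear decoder with the difference of the class patterns. Our small-step result uses the standard neural tangent kernel method (Jacot et al., 2018; Ji and Telgarsky, 2020).

**Lower bounds from symmetry.** Our first counterexample uses the equivariance of gradient methods, an idea due to Ng (2004) and developed by Z. Li et al. (2021) and Abbe and Boix-Adserà (2022). Hiding rare points from the training set is also classical (Ehrenfeucht et al., 1989).

**Notations**: $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{avg}$ is a uniform average over the indicated indices. In our results and proofs, $O(\cdot)$, $\Theta(\cdot)$, and $\lesssim$ hide absolute constants only.

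## 2 Problem Formulation and Learning Algorithm

A sample consists of $L$ unit-norm tokens $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$ and a label $y\in\{\pm1\}$. If tokens are sparsified, $X$ denotes the $L$ retained ones. The network is

$$
F(X)=\operatorname{avg}_l\, a_l^\top \operatorname{Relu}(W_Ov_l),\qquad v_l=W_Vu_l,\qquad u_l=\sum_s A_{sl}x_s. \tag{1}
$$

Here $(A_{sl})_s$ is the softmax over $s$ of the logits $\theta_{sl}=\langle W_Kx_s,W_Qx_l\rangle$. The matrices are $W_K,W_Q\in\mathbb R^{m_b\times d}$, $W_V\in\mathbb R^{m_a\times d}$, and $W_O\in\mathbb R^{m\times m_a}$, whose rows are $w_1,\dots,w_m$. For parameters $\psi$, the population risk and classification error under the distribution $\mathcal D$ are

$$
f(\psi)=\mathbb E\max\{1-yF(X),0\},\qquad \operatorname{err}(\psi)=\Pr(yF(X)\le0).
$$

The matrices $W_V,W_K,W_Q$ start from a pretrained model. The entries of $W_O^{(0)}$ are independent $\mathcal N(0,\xi^2)$ variables with $\xi>0$. Each $a_l$ is uniform on $\{\pm m^{-1/2}\}^m$ and stays fixed.

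The algorithm of Li et al. (2023) draws the $a_l$ separately, while their proof treats them as equal. Theorems 1 and 2 cover both readings. We put $J=L$ if the $a_l$ are independent and $J=1$ if they are equal.

Given $N$ independent samples $(X^n,y^n)$, iteration $t$ draws a fresh uniform $B$-subset $\mathcal B_t\subseteq[N]$. It then updates all four matrices simultaneously by

$$
W^{(t+1)}=W^{(t)}+\eta\operatorname{avg}_{n\in\mathcal B_t}\mathbb 1[y^nF^{(t)}(X^n)<1]\,y^n\nabla_WF^{(t)}(X^n). \tag{2}
$$

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**(P1). Averages cannot guarantee zero risk.** The equality $f=0$ constrains almost every sample, including those too rare to affect $\alpha_*$ or to occur in training.

**(P2). One large step makes the perceptron nearly linear.** Reversing a neuron's output signs reverses its first update. The identity $\operatorname{Relu}(t)-\operatorname{Relu}(-t)=t$ therefore removes the nonlinearity in expectation.

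**(P3). The hinge loss then stops training.** Once every margin exceeds one, all later gradients vanish.

### 3.2 Data Model

We use the model of Li et al. (2023). There are patterns $\mu_1,\dots,\mu_M$ with $2<M<m_a,m_b$, at pairwise distances greater than $4\tau$. Every token lies within $\tau$ of one pattern. The patterns $\mu_1,\mu_2$ are *discriminative*, and we call tokens of the other patterns *background*.

The label is $+1$ if tokens of $\mu_1$ outnumber those of $\mu_2$, and $-1$ in the reverse case. Tokens of the winning pattern are *label-relevant*, and those of the losing pattern are *confusion* tokens. Their fractions in a sample are $n_*$ and $n_\#$, with means $\alpha_*$ and $\alpha_\#$. The two labels are equally likely.

### 3.3 Formal Theoretical Results

We first restate the original assumption and theorem.

**Assumption 1.** The matrices $W_V^{(0)},W_K^{(0)},W_Q^{(0)}$ have norm at most $1$. There are orthonormal families $(p_j),(q_j),(r_j)$, indexed by $j\in[M]$, with $q_1=r_1$, $q_2=r_2$, and

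$$
\|W_V^{(0)}\mu_j-p_j\|\le\sigma,\qquad \|W_K^{(0)}\mu_j-q_j\|\le\delta,\qquad \|W_Q^{(0)}\mu_j-r_j\|\le\delta.
$$

Here $\sigma=O(1/M)$, $\delta<1/2$, and $\tau\le\min(\sigma,\delta)$.

**Claim 1** (Theorem 1 of Li et al., 2023). *Suppose that Assumption 1 holds, $m\gtrsim M^2\log N$, $\alpha_*\ge\alpha_\#e^{\delta+\tau}/(1-\sigma-\tau)$, and $B,L\ge\Omega(1)$. Let*

$$
T=\Theta(\eta^{-3/5}\alpha_*^{-1}),\qquad N\ge\Omega\big((\alpha_*-c'(1-\zeta)-c''(\sigma+\tau))^{-2}\big),
$$

*with constants $c',c''>0$ and $\zeta\gtrsim1-\eta^{10}$. Then $f(\psi^{(T)})=0$ with probability at least $0.99$.*

**Theorem 1** (Claim 1 is false). *Let $M=d=4$, $m_a=m_b=5$, and $\mu_j=e_j$. Let the tokens be noiseless, and let $W_V^{(0)},W_K^{(0)},W_Q^{(0)}$ all be the inclusion $\mathbb R^4\to\mathbb R^5$. Then Assumption 1 holds with $\sigma=\delta=\tau=0$, and the following statements are true.*

*(a) For every $N$ and every even $L$, there is a distribution with $n_*=1/2$ and $n_\#=0$ in every sample such that, for all $\eta,T,\xi,m,B$,*

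$$
\Pr\big(f(\psi^{(T)})=0\big)\le\Pr\big(\operatorname{err}(\psi^{(T)})=0\big)\le0.51.
$$

*(b) For all $\eta,T,\xi,m$ and all sufficiently large odd $L$, there is a distribution with no background and $\alpha_*\ge3/4$ such that $\Pr(f(\psi^{(T)})=0)\le0.1$ for all $N,B$.*

*(c) Let every token be label-relevant. Suppose that $r\ge1$ satisfies $\Pr(\|W_O^{(0)}\|\le r)\ge0.9$ and that $\eta T\le1/(25r^4)$. Then $\Pr(f(\psi^{(T)})=0)\le0.6$. If $\xi\le m^{-1/2}$, one may take $r=8$.*

**Remark 1** (Hidden constants do not help). Part (a) refutes Claim 1 for every choice of constants that does not depend on $\mathcal D$. Claim 1 has $\eta T=\Theta(\eta^{2/5}/\alpha_*)$, so part (c) refutes it for all small $\eta$, even if the constants depend on $\mathcal D$.

The next assumption excludes the data in (a) and quantifies the obstruction in (b).

**Assumption 2.**

(i) *Symmetry.* The distribution is invariant under permuting the tokens. The two class-conditional laws have a coupling $(X^+,X^-)$ in which the background tokens coincide, and the patterns $\mu_1,\mu_2$ are exchanged at all other positions. The noise on the discriminative tokens of the two samples need not agree.

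(ii) *Bounds in every sample.* There are $\gamma>0$ and $0\le\beta\le\rho\le1$ such that, almost surely, $n_*-n_\#\ge\gamma$, $n_*\le\rho$, and each pattern other than the label-relevant one has fraction at most $\beta$.

**Theorem 2** (Generalization of ViT, corrected). *There are absolute constants $c_1,c_2,C\ge1$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$
\Gamma:=\gamma^2/\rho-c_1\beta(\delta+\tau)-c_2(\sigma+\tau)>0.
$$

*Let*

$$
N\ge B\ge\frac{C}{\Gamma^2},\qquad m\ge C\Big(\frac J{\Gamma^2}+\log N\Big),\qquad \eta\ge\frac{CJ}{\rho\Gamma},\qquad \xi\le\min\Big\{\frac1{\sqrt m},\frac{\rho\Gamma}{C\eta\sqrt{Jm_a}}\Big\}. \tag{3}
$$

*Then, with probability at least $0.99$, $f(\psi^{(T)})=0$ for every $T\ge1$.*

**Remark 2** (Recovering the original rates). Suppose that $\gamma$ and $\rho$ are $\Theta(\alpha_*)$, and that the subtracted terms in $\Gamma$ total at most half of the first term. Then $\Gamma=\Theta(\alpha_*)$, so $N\gtrsim\alpha_*^{-2}$ suffices. Pattern fractions sum to one, so $\rho\ge1/M$ and $m\gtrsim JM^2+\log N$ suffices. The value $\xi=m^{-1/2}$ used in the original proof is allowed once $m\gtrsim Jm_a\eta^2/(\rho\Gamma)^2$.

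**Remark 3** (What has changed). Theorem 2 adds Assumption 2(i), Assumption 2(ii), and a lower bound on $\eta$. By Theorem 1, none of these can simply be deleted. In particular, Theorem 2 is not a small-step result, which is what Li et al. (2023) intended.

There are four further changes, which we do not claim are necessary:

- The initialization scale $\xi$ is bounded above.
- The batch size is at least of order $\Gamma^{-2}$.
- The width has a factor $J$.
- The condition $\Gamma>0$ replaces the condition on $\alpha_*/\alpha_\#$. It permits every $\delta<1/2$ only when $\beta$ is small relative to $\gamma^2/\rho$.

For small steps, Theorem 1(c) rules out zero hinge loss at the original $T$. The signs of the predictions can still all be correct.

**Proposition 1** (Generalization with small steps). *There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, $J=1$, $\xi=m^{-1/2}$, $\sigma+\delta+\tau\le c\gamma^2$, and $n_*\ge3n_\#$ almost surely. If*

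$$
C\gamma^{-2}\sqrt{m_a/m}\le\eta T\le c\gamma^4,\qquad \min\{N,BT\}\ge C\rho^2/\gamma^4,
$$

*then $\operatorname{err}(\psi^{(T)})=0$ with probability at least $0.99$.*

For every sufficiently small $\eta$, this covers $T=\Theta(\eta^{-3/5}\alpha_*^{-1})$ and $B=1$, provided the width is large enough in terms of $\eta$. If $\gamma$ and $\rho$ are $\Theta(\alpha_*)$, the sample bound is again of order $\alpha_*^{-2}$.

**Proof idea sketch**: Let $\bar v(X)=\operatorname{avg}_lv_l(X)$ at initialization, and let $z=\mathbb E[y\bar v(X)]$. Lemma 3 shows that $F^{(1)}(X)$ is uniformly close to $\frac\eta{4J}\langle z,\bar v(X)\rangle$. Lemma 4 shows that this linear score has margin at least of order $\rho\Gamma$ on every sample. A large $\eta$ lifts all margins above one.

**Technical novelty**: The proof of Theorem 2 needs no lucky neurons, no growth estimates for queries and keys, and no concentration of the attention map. It applies unchanged when $W_K$ and $W_Q$ are frozen. In the regime of Remark 2, the rate $\alpha_*^{-2}$ therefore does not depend on learning the attention weights.

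## 4 Conclusion

The zero-risk theorem of Li et al. (2023) is false as stated. Its conclusion holds for symmetric data with a vote margin after one large step, by a sign symmetry and an elementary margin bound. With small steps, we obtain zero classification error under additional conditions. We leave open the behavior of small steps over $T\gtrsim1/\eta$ iterations, where the attention weights can change substantially.

# Appendix

Section A locates the gaps in the original argument, and Section B collects the tools. Section C states two key lemmas and proves Theorems 1 and 2. Section D proves those lemmas, and Section E proves Proposition 1. No result of Li et al. (2023) is used.

## A Comparison with Li et al. (2023)

The exponent $3/5$ in the original proof comes from the requirement $\eta^3T^5\gtrsim1$. That requirement rests on a differential equation for $W_O$ in their Appendix E.1, which omits the leading factor $\eta$ of the discrete update it replaces. Theorem 1(c) shows that the omission matters.

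The end of the original proof also passes from training samples to the population without controlling the token fractions of each test sample or its background. Theorem 1(a) and (b) show that this passage is not valid in general.

## B Preliminaries

We use four standard facts. For (F1), (F2), and (F4), see Vershynin (2018), Theorems 7.3.1, 2.2.5, and 8.3.23.

**(F1)** $\mathbb E\|W_O^{(0)}\|\le\xi(\sqrt m+\sqrt{m_a})$.

**(F2)** For independent uniform signs $s_i$ and real $t_i$, $\Pr(|\sum_is_it_i|\ge1)\le2\exp(-1/(2\sum_it_i^2))$.

**(F3)** If $(b_i,g_i)$, $i\in[m]$, are i.i.d. in $\{\pm1\}\times\mathbb R^{m_a}$, then

$$
\mathbb E\sup_{\|v\|\le R}\Big|\operatorname{avg}_ib_i\operatorname{Relu}\langle g_i,v\rangle-\mathbb E\,b_1\operatorname{Relu}\langle g_1,v\rangle\Big|\le4R\sqrt{\mathbb E\|g_1\|^2/m}.
$$

Indeed, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the left side by $4R\,\mathbb E\|\operatorname{avg}_is_ig_i\|$, with fresh signs $s_i$. Jensen's inequality gives the stated bound.

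**(F4)** For $m$ i.i.d. points and a class of sets of VC dimension $k$, the expected largest difference between empirical frequency and probability is $O(\sqrt{k/m})$. Intersections of two half-spaces of $\mathbb R^{m_a}$ have $k=O(m_a)$. This fact is used only in Section E.

**Lemma 1** (Softmax). *Let $A,A'$ be the softmax vectors of $\theta,\theta'\in\mathbb R^L$, and let $\Delta=\|\theta-\theta'\|_\infty$. Then $e^{-2\Delta}\le A_s/A_s'\le e^{2\Delta}$ and $\|A-A'\|_1\le2\Delta$. If $\theta,\theta'\in[-1,1]^L$, then also $A_s\le e^2/L$ and $\|A-A'\|_1\le2e^2\operatorname{avg}_s|\theta_s-\theta_s'|$.*

*Proof.* The entrywise bounds follow by comparing numerators and denominators. The derivative of softmax in direction $h$ has entries $A_s(h_s-\langle A,h\rangle)$, so its $\ell_1$ norm is at most $2\sum_sA_s|h_s|$. Integrate along the segment from $\theta$ to $\theta'$. ∎

Put $h_l=\sum_ia_{li}\mathbb 1[\langle w_i,v_l\rangle\ge0]w_i$ and $\Sigma_l=\sum_sA_{sl}x_sx_s^\top-u_lu_l^\top$. Differentiating (1) gives

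$$
\begin{aligned}
\nabla_{w_i}F&=\operatorname{avg}_la_{li}\mathbb 1[\langle w_i,v_l\rangle\ge0]v_l, &\nabla_{W_V}F&=\operatorname{avg}_lh_lu_l^\top,\\
\nabla_{W_K}F&=\operatorname{avg}_lW_Qx_lh_l^\top W_V\Sigma_l, &\nabla_{W_Q}F&=\operatorname{avg}_lW_K\Sigma_lW_V^\top h_lx_l^\top.
\end{aligned} \tag{4}
$$

**Lemma 2** (Gradients and stability). *Let Assumption 1 hold.*

*(a) If all four matrices have norm at most $r\ge1$, then all four matrix gradients have norm at most $r^3$. At initialization, the gradients for $W_V,W_K,W_Q$ have norm at most $\operatorname{avg}_l\|h_l\|$.*

*(b) If $W_V,W_K,W_Q$ are each within $D\le1$ of their initial values, then every $v_l$ has norm at most $2$ and is within $7D$ of its initial value.*

*Proof.* Part (a) follows from (4), since $\|a_l\|=1$, $\|u_l\|\le1$, $\|\Sigma_l\|\le1$, and $\|h_l\|\le\|W_O\|$. In (b), $\|v_l\|\le\|W_V\|\le2$, and each logit moves by at most $2D+D^2\le3D$. By Lemma 1, $u_l$ moves by at most $6D$, so $v_l$ moves by at most $7D$. ∎

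## C Proof of the Main Theorems

Call a sample *admissible* if it obeys the data model and the bounds in Assumption 2(ii). Write $\epsilon=\sigma+\tau$ and $\epsilon'=\delta+\tau<1$. Except in the proof of Theorem 1, quantities without a time index are taken at initialization. Recall that $\bar v=\operatorname{avg}_lv_l$ and $z=\mathbb E[y\bar v(X)]$. Both lemmas below are under Assumptions 1 and 2.

**Lemma 3** (The first step). *Suppose that $\|v_l\|\le R\le1$ on all admissible samples. Let $\eta\ge1$, $\xi\sqrt m\le1$, $\eta\xi\sqrt{m_a}\le1/500$, and $m\ge C_0\log(2N)$ for a large absolute constant $C_0$. With probability at least $0.99$, all admissible $X$ satisfy*

$$
\Big|\frac{4J}\eta F^{(1)}(X)-\langle z,\bar v(X)\rangle\Big|\lesssim\frac J\eta+\eta\xi\sqrt{Jm_a}+R^2\sqrt{\frac Jm}+\frac{R^2}{\sqrt B}. \tag{5}
$$

**Lemma 4** (The linear margin). *For suitable absolute constants $c_1,c_2\ge1$, every admissible $(X,y)$ satisfies*

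$$
\|v_l\|^2\le e^2\rho+2\epsilon,\qquad y\langle z,\bar v(X)\rangle\ge c_0\rho\Gamma,\qquad\text{where }c_0=e^{-10}/2.
$$

**Proof of Theorem 1.** Let $X_{ij}$ have $e_i$ in its first $L/2$ positions and $e_j$ in the others.

(a) Put $p=1/(100N)$. Give probability $(1-p)/2$ to each of $(X_{13},+1)$ and $(X_{24},-1)$. Give probability $p/2$ to each of $(X_{14},+1)$ and $(X_{23},-1)$. With probability at least $0.99$, the training set contains only $X_{13}$ and $X_{24}$. Condition on such a training set and on the batches.

Let $U$ be the permutation matrix that exchanges $e_1$ with $e_3$ and $e_2$ with $e_4$, and let $\tilde U=U\oplus1$. Define $X^\dagger$ by applying $U$ to every token and then exchanging the two halves of $X$. This map fixes $X_{13}$ and $X_{24}$, and it exchanges $X_{14}$ with $X_{23}$.

Define $\psi^\dagger$ by exchanging $a_l$ with $a_{l+L/2}$ for $l\le L/2$ and setting

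$$
W_O\mapsto W_O\tilde U,\qquad W\mapsto\tilde UWU\quad\text{for }W\in\{W_V,W_K,W_Q\}.
$$

Then $F_{\psi^\dagger}(X^\dagger)=F_\psi(X)$, with the same ReLU inputs at corresponding positions. The map is orthogonal on the trainable parameters, and every training sample is fixed. Hence it commutes with the update (2).

The map also preserves the law of $\psi^{(0)}$, and therefore that of $\psi^{(T)}$. Thus $F^{(T)}(X_{14})-F^{(T)}(X_{23})$ has a symmetric distribution. Zero classification error requires this difference to be positive, which has conditional probability at most $1/2$. The total probability is at most $0.51$.

(b) Draw the label uniformly. With probability $1/2$, make every token label-relevant. Otherwise, place label-relevant tokens at $(L+1)/2$ uniformly random positions and confusion tokens at the rest. Then $\alpha_*\ge3/4$, and there are two atoms $X,X'$ with opposite labels that differ at a single position $s$.

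Choose $r_0\ge1$ with $\Pr(\|W_O^{(0)}\|\le r_0)\ge0.9$, and put $r_{t+1}=r_t+\eta r_t^3$. On this event, Lemma 2(a) bounds all four norms at time $T$ by $r=r_T$, which does not depend on $L$. Every attention weight is then at most $e^{2r^2}/L$.

For $l\ne s$, both $u_l(X)$ and $u_l(X')$ lie within $2e^{2r^2}/L$ of the attention average over the $L-1$ common tokens. For $l=s$, they differ by at most $2$. Therefore

$$
|F^{(T)}(X)-F^{(T)}(X')|\le r^2(4e^{2r^2}+2)/L.
$$

For large $L$ this is below $2$, so one of the two atoms has positive hinge loss.

(c) Suppose that $\|W_O^{(0)}\|\le r$. While all norms are at most $2r$, a step moves each matrix by at most $8\eta r^3$. Hence each matrix moves by at most $8r^3\eta T\le8/(25r)$ in total, and the norms do remain below $2r$.

On the positive sample, $F=\operatorname{avg}_la_l^\top\operatorname{Relu}(W_OW_Ve_1)$. This value changes by at most $3r\cdot8/(25r)<1$. Its initial value is symmetric, so it is nonpositive with probability at least $1/2$. The final hinge loss is therefore positive with probability at least $0.4$.

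Finally, $\xi\le m^{-1/2}$ gives $\mathbb E\|W_O^{(0)}\|_F^2\le5$, so $r=8$ works by Markov's inequality. ∎

**Proof of Theorem 2.** Since $\Gamma>0$ and $\gamma\le\rho$, we have $\epsilon\le\rho$ and $\Gamma\le1$. By Lemma 4 we may take $R^2=\min\{1,10\rho\}$. For large $C$, the conditions (3) imply the hypotheses of Lemma 3 and make the error in (5) at most $c_0\rho\Gamma/2$. With probability at least $0.99$, every admissible sample then satisfies

$$
yF^{(1)}(X)\ge\frac\eta{4J}\cdot\frac{c_0\rho\Gamma}2\ge\frac{c_0C}8>1.
$$

Thus $f(\psi^{(1)})=0$. The training samples are admissible almost surely, so every later update in (2) is zero. ∎

## D Proof of Lemmas 3 and 4

### D.1 Proof of Lemma 3

Write $b_{li}=\sqrt m\,a_{li}$ and $v_l^n=v_l(X^n)$. Define

$$
g_i=\operatorname{avg}_l\,b_{li}\operatorname{avg}_{n\in\mathcal B_0}y^n\mathbb 1[\langle w_i,v_l^n\rangle\ge0]\,v_l^n,
$$

and let $G$ have rows $g_i/\sqrt m$. If $|F^{(0)}|<1$ on the first batch, then (2) and (4) give $W_O^{(1)}=W_O+\eta G$. We first study

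$$
H_k(v):=a_k^\top\operatorname{Relu}(Gv)=\operatorname{avg}_ib_{ki}\operatorname{Relu}\langle g_i,v\rangle.
$$

**Step 1: $H_k$ is nearly linear.** Condition on the first batch. The neurons are then i.i.d., and averaging over the signs gives $\mathbb E\|g_i\|^2\le R^2/J$. Reversing all signs $(b_{li})_l$ reverses $g_i$. Each indicator with $v_l^n\ne0$ has mean $1/2$ and is independent of the signs. Hence

$$
\mathbb EH_k(v)=\tfrac12\mathbb E\,b_{k1}\big(\operatorname{Relu}\langle g_1,v\rangle-\operatorname{Relu}\langle-g_1,v\rangle\big)=\tfrac12\langle\mathbb E\,b_{k1}g_1,v\rangle=\frac{\langle\hat z_k,v\rangle}{4J}.
$$

Here $\hat z_k=\operatorname{avg}_{n\in\mathcal B_0}y^n\bar v(X^n)$ for equal output weights, and $\hat z_k=\operatorname{avg}_{n\in\mathcal B_0}y^nv_k^n$ for independent ones.

Now average over the batch. By permutation invariance, $\hat z_k$ is in both cases an average of $B$ i.i.d. vectors with mean $z$ and norm at most $R$. Thus $\mathbb E\|\hat z_k-z\|\le R/\sqrt B$. Together with (F3), this shows that

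$$
Z:=\operatorname{avg}_k\sup_{\|v\|\le R}\Big|H_k(v)-\frac{\langle z,v\rangle}{4J}\Big|\qquad\text{satisfies}\qquad\mathbb EZ\le\frac{4R^2}{\sqrt{Jm}}+\frac{R^2}{4J\sqrt B}.
$$

**Step 2: the remaining terms are small.** By Lemma 2(a), the first step moves each of $W_V,W_K,W_Q$ by at most $D:=\eta\operatorname{avg}_{n\in\mathcal B_0,\,l}\|h_l(X^n)\|$. The signs are independent across neurons, so $\mathbb E\|h_l\|^2\le\xi^2m_a$. Using also (F1), we obtain

$$
\mathbb ED\le\eta\xi\sqrt{m_a},\qquad\mathbb E\|G\|_F\le R/\sqrt J,\qquad\mathbb E\|W_O\|\le2.
$$

By Markov's inequality, with probability at least $0.992$, each of $Z,D,\|G\|_F,\|W_O\|$ is at most $500$ times the stated bound on its mean. In particular, $D\le1$.

Given $W_O$ and $X^n$, the value $F^{(0)}(X^n)$ is a linear combination of independent signs whose squared coefficients sum to at most $\|W_O\|^2/m$. By (F2), the probability that $\|W_O\|\le1000$ and some $|F^{(0)}(X^n)|\ge1$ is at most $2Ne^{-m/(2\cdot10^6)}\le0.002$.

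With probability at least $0.99$, all these bounds hold and $W_O^{(1)}=W_O+\eta G$. Then

$$
W_O^{(1)}v_k^{(1)}-\eta Gv_k=W_Ov_k^{(1)}+\eta G\big(v_k^{(1)}-v_k\big).
$$

Since $\|a_k\|=1$ and ReLU is 1-Lipschitz, Lemma 2(b) gives, for every admissible $X$,

$$
\Big|F^{(1)}(X)-\frac\eta{4J}\langle z,\bar v(X)\rangle\Big|\le2\|W_O\|+7\eta D\|G\|+\eta Z.
$$

Multiplying by $4J/\eta$ proves (5). ∎

### D.2 Proof of Lemma 4

For tokens $x,x'$ of patterns $j,k$, Assumption 1 gives

$$
\big|\langle W_Vx,W_Vx'\rangle-\mathbb 1[j=k]\big|\le2\epsilon,\qquad\big|\langle W_Kx,W_Qx'\rangle-\langle q_j,r_k\rangle\big|\le2\epsilon'. \tag{6}
$$

All logits lie in $[-1,1]$, so $A_{sl}\le e^2/L$. Each query thus puts mass at most $e^2\rho$ on any one pattern, and (6) yields $\|v_l\|^2\le e^2\rho+2\epsilon$.

**Step 1: ideal attention.** If $j$ or $k$ belongs to $\{1,2\}$, then $\langle q_j,r_k\rangle=\mathbb 1[j=k]$. Replace every logit involving a discriminative token by this value, keep the other logits, and call the resulting weights $A^\circ_{sl}$. The two members of a coupled pair have the same $A^\circ$.

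Let $\bar A_s=\operatorname{avg}_lA_{sl}$. Let $\omega_*$ and $\omega_\#$ be the sums of $\bar A_s$ over label-relevant and confusion tokens. Define $\bar A^\circ,\omega_*^\circ,\omega_\#^\circ$ likewise. At most a fraction $4\rho$ of the logits changed, each by at most $2\epsilon'$. By Lemma 1,

$$
\|\bar A-\bar A^\circ\|_1\le16e^2\rho\epsilon',\qquad e^{-4\epsilon'}\le\bar A_s/\bar A_s^\circ\le e^{4\epsilon'}. \tag{7}
$$

**Step 2: ideal attention preserves the vote.** A background query gives the label-relevant tokens at least $(n_*-n_\#)/e$ more mass than the confusion tokens. Put $Z_*=1+(e-1)n_*$ and $Z_\#=1+(e-1)n_\#$. The discriminative queries contribute to $\omega_*^\circ-\omega_\#^\circ$ the amount

$$
n_*\frac{en_*-n_\#}{Z_*}+n_\#\frac{n_*-en_\#}{Z_\#}\ge e\Big(\frac{n_*^2}{Z_*}-\frac{n_\#^2}{Z_\#}\Big)\ge n_*(n_*-n_\#).
$$

Here we used $Z_\#\le Z_*\le e$ and $n_\#/Z_\#\le n_*/Z_*$. Adding the background queries gives

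$$
\omega_*^\circ-\omega_\#^\circ\ge(n_*-n_\#)\Big(n_*+\frac{1-n_*-n_\#}e\Big)\ge\frac\gamma e. \tag{8}
$$

**Step 3: the background cancels.** Fix an admissible $(X,y)$. In a coupled pair, let $X'$ be the member with label $y$ and $X''$ the other, and mark their quantities with primes. Then $yz=\frac12\mathbb E(\bar v'-\bar v'')$.

By (6), for any token $x$, the product $\langle W_Vx,\bar v\rangle$ is within $2\epsilon$ of the mass that $\bar A$ gives to the pattern of $x$. Expand $\bar v'=\sum_s\bar A_s'W_Vx_s'$, and expand $\bar v''$ in the same way. The background tokens of $X'$ and $X''$ coincide. By (7), their contribution to $\langle\bar v'-\bar v'',\bar v\rangle$ has absolute value at most

$$
\|\bar A'-\bar A''\|_1(e^2\beta+2\epsilon)\lesssim\rho\beta\epsilon'+\rho\epsilon.
$$

The discriminative tokens have total mass $O(\rho)$. Up to an error $O(\rho\epsilon)$, they contribute

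$$
S=(\omega_*'\omega_*+\omega_\#'\omega_\#)-(\omega_\#''\omega_*+\omega_*''\omega_\#).
$$

Let $P$ and $Q$ be the two brackets evaluated with ideal masses, which agree for $X'$ and $X''$. Then $P-Q$ is the product of the left sides of (8) for $X$ and $X'$, so $P-Q\ge\gamma^2/e^2$. Also $Q\le2e^4\rho\beta$. By (7) and $\epsilon'<1$,

$$
S\ge e^{-8\epsilon'}P-e^{8\epsilon'}Q=e^{-8\epsilon'}(P-Q)-2\sinh(8\epsilon')\,Q\ge e^{-10}\gamma^2-O(\rho\beta\epsilon').
$$

For suitable $c_1,c_2$, these estimates give $\langle\bar v'-\bar v'',\bar v\rangle\ge e^{-10}\rho\Gamma$. Taking half the expectation over the pair proves the lemma. ∎

## E Extension to Small Step Sizes

**Proof of Proposition 1.** In this section, admissible samples also satisfy $n_*\ge3n_\#$. Put $\lambda=\eta T$, $\nu=\sqrt{m_a/m}$, and $\chi=(\lambda/\gamma)^{2/3}$. The hypotheses give $\nu\le\lambda\gamma^2/C$ and $\nu\le\lambda\le\chi\le c^{2/3}\gamma^2$.

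Let $\varphi(v)$ be the function $w\mapsto\mathbb 1[\langle w,v\rangle\ge0]v$, viewed in the vector-valued $L^2$ space of the standard Gaussian measure. Then

$$
\mathcal K(v,v'):=\langle\varphi(v),\varphi(v')\rangle=\langle v,v'\rangle\frac{\pi-\angle(v,v')}{2\pi}.
$$

The angle has gradient of norm $1/\|v\|$ in $v$ almost everywhere. Hence $\mathcal K$ is 1-Lipschitz in each argument on the unit ball. Put $\Phi(X)=\operatorname{avg}_l\varphi(v_l)$ and $\bar\Phi=\mathbb E[y\Phi(X)]$.

**Step 1: the population margin.** Let $j(s)$ be the pattern of token $s$, and put $\tilde v_l=\sum_sA_{sl}^\circ p_{j(s)}$. Lemma 1 gives $\|v_l-\tilde v_l\|\le\epsilon+4\epsilon'$. By the computation in Step 2 of Section D.2, the label-relevant coordinate of every $\tilde v_l$ exceeds its confusion coordinate by at least $(n_*-en_\#)/e\ge\gamma/30$. In particular, $\|v_l\|\gtrsim\gamma$ for small $c$.

Take $X,X',X''$ as in Section D.2. The vectors $\tilde v_l'$ and $\tilde v_l''$ differ by exchanging their $p_1$ and $p_2$ coordinates. They therefore have equal norms, and

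$$
\langle\tilde v_k,\tilde v_l'\rangle-\langle\tilde v_k,\tilde v_l''\rangle\ge\gamma^2/900,\qquad\langle\tilde v_k,\tilde v_l''\rangle\ge0.
$$

It follows that $\angle(\tilde v_k,\tilde v_l')\le\angle(\tilde v_k,\tilde v_l'')\le\pi/2$, and so $\mathcal K(\tilde v_k,\tilde v_l')-\mathcal K(\tilde v_k,\tilde v_l'')\ge\gamma^2/3600$. Averaging and using the Lipschitz bound, we obtain for small $c$

$$
y\langle\bar\Phi,\Phi(X)\rangle\ge\gamma^2/7200-2(\epsilon+4\epsilon')\ge10^{-4}\gamma^2. \tag{9}
$$

**Step 2: sampling.** Let $\hat\Phi=\operatorname{avg}_{t<T,\,n\in\mathcal B_t}y^n\Phi(X^n)$. Lemma 4 gives $\|\Phi\|^2\le10\rho$. Conditioning on the training set, we get $\mathbb E\|\hat\Phi-\bar\Phi\|^2\le10\rho(1/N+1/(BT))$. With probability at least $0.995$, all admissible $X$ therefore satisfy

$$
|\langle\hat\Phi-\bar\Phi,\Phi(X)\rangle|\lesssim\gamma^2/\sqrt C. \tag{10}
$$

**Step 3: few ReLU gates change.** Let $a$ be the common output vector. By (F1), (F3), (F4), and Markov's inequality, the following hold together with probability at least $0.995$:

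- $\|W_O\|\lesssim1$.
- $|a^\top\operatorname{Relu}(W_Ov)|\lesssim\nu$ whenever $\|v\|\le2$.
- For every intersection of two half-spaces, the fraction of the vectors $\sqrt m\,w_i$ inside it is within $O(\nu)$ of its standard Gaussian measure.

By Lemma 2(a), the gradients are $O(1)$ while the matrices remain within distance $1$ of their initial values. For small $c$, all four matrices thus move by $O(\lambda)$ up to time $T$. Lemma 2(b) then gives, for all $t,t'\le T$,

$$
\|v_l^{(t)}-v_l\|\lesssim\lambda,\qquad\|W_O^{(t)}v_l^{(t')}-W_Ov_l\|\lesssim\lambda.
$$

In particular $|F^{(t)}|\lesssim\nu+\lambda$, so every hinge indicator in (2) equals one.

Fix $s>0$. At most a fraction $O(\lambda^2/s^2)$ of the coordinates of $W_O^{(t)}v_l^{(t')}-W_Ov_l$ exceed $s/\sqrt m$ in absolute value. By the third property and $\|v_l\|\gtrsim\gamma$, at most a fraction $O(s/\gamma+\nu)$ of the coordinates of $W_Ov_l$ lie within $s/\sqrt m$ of zero. Taking $s=(\lambda^2\gamma)^{1/3}$ shows that the signs of $W_O^{(t)}v_l^{(t')}$ and $W_Ov_l$ agree outside a fraction $O(\chi)$ of the neurons.

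**Step 4: the final output.** Let $\vartheta_{ki}\in[0,1]$ be the difference quotient of ReLU between $\langle w_i,v_k^{(T)}\rangle$ and $\langle w_i^{(T)},v_k^{(T)}\rangle$, or its derivative if these coincide. Summing the updates of $w_i$ and using the second property gives

$$
F^{(T)}(X)=O(\nu)+\lambda\operatorname{avg}_{t<T,\,n\in\mathcal B_t,\,k,\,l}\;y^n\big\langle v_l^{n,(t)},v_k^{(T)}\big\rangle\operatorname{avg}_i\vartheta_{ki}\,\mathbb 1\big[\langle w_i^{(t)},v_l^{n,(t)}\rangle\ge0\big].
$$

By Step 3, the last average is within $O(\chi)$ of the Gaussian measure of $\{w:\langle w,v_k\rangle\ge0,\ \langle w,v_l^n\rangle\ge0\}$. The inner product before it is within $O(\lambda)$ of $\langle v_l^n,v_k\rangle$. Hence

$$
F^{(T)}(X)=\lambda\langle\hat\Phi,\Phi(X)\rangle+O(\lambda\chi+\nu).
$$

Combining this with (9) and (10), we find that with probability at least $0.99$ every admissible sample satisfies

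$$
yF^{(T)}(X)\ge\lambda\gamma^2\big(10^{-4}-O(c^{2/3}+C^{-1/2})\big).
$$

The right side is positive when $c$ is small and $C$ is large. ∎
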